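\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{On the Onset of the Exponential Tail in\\ Finite Population Processor Shared Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the Markovian processor sharing queue with $N$ sources and traffic intensity $\rho$, the stationary sojourn time is a mixture of $N$ exponential laws, one for each eigenvalue of a tridiagonal matrix. We ask which component is responsible for a sojourn of length $t$. For each fixed $j$ we prove that, as $N\to\infty$, the probability of the $j$th component is within $o(1)$ of a Poisson probability with an explicit mean $\Lambda e^{-\omega t}$. This holds uniformly in $t\ge0$ and for $\rho$ in compact subsets of $(0,\infty)$. It reveals a critical scale $\rho-1\asymp N^{-1/4}$, in addition to the known scales $N^{-1/2}$ and $N^{-1/3}$: for $\rho=1+\kappa N^{-1/4}$ with $\kappa>0$, the mass of the dominant component tends to $\exp(-\kappa^{-4})$. For $\rho=1$ that component takes over only at time $N\log N/(3\sqrt3)+O(N)$. Before the takeover we determine the sojourn time density up to a factor $N^{O(1)}$, and up to a factor $1+o(1)$ when $\rho-1=O(N^{-1/3})$ and $t\asymp N$.

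\medskip
\noindent\textbf{Keywords:} Finite population, processor sharing, spectral weights, cutoff, asymptotics.
\end{abstract}

\section{Introduction}

A processor sharing (PS) server divides its capacity equally among the jobs present. The discipline goes back to Kleinrock's work on time-shared computers \cite{K}. In its finite population version there are $N$ sources, each of which alternates between an exponential think time and a visit to the server with an exponential service requirement. The traffic intensity $\rho$ is $N$ times the ratio of the mean service requirement to the mean think time. The main performance measure is the duration $\mathcal V$ of a visit, called the sojourn time.

Mitra and Morrison \cite{MM1,MM2,M} expanded the moments and the distribution of $\mathcal V$ for large $N$, and found a change of behavior at $\rho-1=O(N^{-1/2})$. Zhen and Knessl \cite{ZK} started instead from the spectral expansion of the stationary density,
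\begin{equation}\label{spec}
p(t)=\sum_{j=0}^{N-1}w_je^{-\nu_jt},\qquad 0<\nu_0<\nu_1<\cdots<\nu_{N-1}.
\end{equation}
They expanded the low eigenvalues and their eigenvectors, and found that these change character at $\rho-1=O(N^{-1/3})$. From the eigenvalue spacing they predicted that on this scale the first term of (\ref{spec}) dominates for $t\gg N$. Zhen, van Leeuwaarden and Knessl \cite{ZLK} analyzed the density on many time scales for fixed $\rho\ne1$. For fixed $\rho<1$ they obtained a double exponential approximation in the time range where $\nu_0$ begins to dominate \cite[(3.77)--(3.78)]{ZLK}, and this is the closest earlier result to ours. Both papers use formal matched expansions, and \cite{ZLK} leaves out the case $\rho\to1$.

In this paper we study the weights $w_j$. They are nonnegative, so $\mathcal V$ is exponential with a random rate $\nu_J$, and we ask for the law of the index $J$ given that $\mathcal V=t$. A single Poisson approximation turns out to cover $\rho<1$, $\rho>1$ and the whole transition between them. Its case $j=0$ proves a double exponential law for fixed $\rho<1$ and extends it through $\rho=1$.

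The approximation also shows that the weights have their own critical scale, which we have not seen noticed before. The relation $p(t)\sim w_0e^{-\nu_0t}$ holds uniformly in $t$ if and only if $(\rho-1)N^{1/4}\to+\infty$. Below that scale it sets in abruptly, after a diverging number of relaxation times. In particular the prediction $t\gg N$ misses a logarithm: for $\rho=1$ and $t=N\sqrt{\log N}$ the first term is a vanishing fraction of (\ref{spec}). We also describe $p(t)$ before the onset, with a sharp formula for $\rho-1=O(N^{-1/3})$ and $t\asymp N$. Throughout, $\rho$ stays in a compact subset of $(0,\infty)$.

The quantity $p(t)e^{\nu_0t}/w_0-1$ is a chi-square distance to equilibrium for the queue conditioned on the visit never ending. The abrupt onset is thus an $L^2$-cutoff in the sense of \cite{CS,CHS}. The criteria in those papers take the spectral weights as input, and our work lies in estimating them. We use the standard harmonic approximation for the low eigenvalues (see \cite{Si}, and \cite{CCM} for killed birth and death chains), barriers for a discrete Riccati equation, and Bessel's inequality for the high modes. The sharp formula uses Laplace's method on path space, in the spirit of \cite{Sc}. No formal expansion is assumed.

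Section 2 sets up the problem and section 3 states the results. The proofs are in section 4. Section 5 compares the main formula with published numerical values.

\section{Statement of the problem}

We take the mean service requirement as the unit of time, and put $\lambda=\rho/N$ and $M=N+1$. For $1\le x\le M$ let
\[
b(x)=\lambda(N-x),\qquad a(x)=\sqrt{\lambda(M-x)(1-1/x)} .
\]
A tagged customer arrives at time $0$, and $\mathcal N(t)\in\{1,\dots,N\}$ counts the customers in service, \emph{including} the tagged one. Until that customer leaves, $\mathcal N$ is a killed birth and death chain with generator
\[
(\mathbf Af)(k)=b(k)f(k+1)+\Big(1-\frac1k\Big)f(k-1)-(1+b(k))f(k).
\]
This is the matrix of \cite{ZK}, with $k=n+1$. The killing rate is $1/k$. By the arrival theorem \cite{SM}, the law $\pi$ of $\mathcal N(0)$ satisfies $\pi_{k+1}=b(k)\pi_k$. Equivalently, $\pi$ is the law of $N-\mathcal Y$ given $\mathcal Y\le N-1$, where $\mathcal Y$ is Poisson with mean $1/\lambda$.

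Conjugating $-\mathbf A$ by the diagonal matrix with entries $\sqrt{k\pi_k}$ gives the symmetric matrix
\[
(H\psi)(k)=(1+b(k))\psi(k)-a(k)\psi(k-1)-a(k+1)\psi(k+1),
\]
where $a(1)=a(N+1)=0$. Its eigenvalues are the $\nu_j$. Let $\psi_j$ be orthonormal eigenvectors with $\psi_j(1)>0$; the vector $\psi_0$ is positive. With $g(k)=\sqrt{\pi_k/k}$ we have
\[
p(t)=\langle g,e^{-tH}g\rangle,\qquad w_j=\langle g,\psi_j\rangle^2 .
\]
As is usual for reversible chains \cite{Ke}, $p$ is therefore a mixture of exponential densities. Let $J$ be the mixing index, so that $\Pr[J=j]=w_j/\nu_j$. Our object is
\begin{equation}\label{Pj}
P_j(t)=\Pr[J=j\mid\mathcal V=t]=\frac{w_je^{-\nu_jt}}{p(t)} .
\end{equation}
In particular $P_0(t)$ is the ratio of the tail approximation of \cite{ZK} to the true density. By reversibility we also have
\begin{equation}\label{mid}
\Pr[\mathcal N(t/2)=k\mid\mathcal V=t]=\frac{(e^{-tH/2}g)(k)^2}{p(t)} .
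\end{equation}

\section{Summary of results}

We fix a compact interval $I\subset(0,\infty)$. The intensity $\rho\in I$ may depend on $N$.

\subsection{The law of the index}

The function $W(x)=1+b(x)-2a(x)$ is strictly convex on $[1,M]$. Its minimum point $x_*$ is the unique solution of $a(x)=1-M/x^2$. Put
\begin{equation}\label{par}
a_*=a(x_*),\qquad \omega=\sqrt{\lambda^2+\frac{4\lambda M}{x_*^3}},\qquad \sigma=\sqrt{\frac{a_*}{\omega}},\qquad r=\frac\omega\lambda,
\end{equation}
and
\begin{equation}\label{Lam}
\Lambda=\Big(\frac{x_*G(r)}{\sigma}\Big)^2,\qquad G(r)=\frac{4r^2(r-1)}{(r+1)^3}\bigg(\frac{r^2+3}{(r+1)^2}\bigg)^{r}.
\end{equation}

\begin{theorem}\label{T1}
Let $\theta=\Lambda e^{-\omega t}$. For each fixed $j\ge0$, as $N\to\infty$,
\[
P_j(t)=e^{-\theta}\,\frac{\theta^j}{j!}+o(1)
\]
uniformly in $t\ge0$ and $\rho\in I$. Moreover, suppose that $\rho\in I$ and $t$ vary with $N$ so that $\theta\to\theta_0<\infty$. Then, given $\mathcal V=t$, the variable $(x_*-\mathcal N(t/2))/\sigma$ converges in law to a normal variable with mean $2\sqrt{\theta_0}$ and variance $1$.
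\end{theorem}

The second statement explains the first. During a long sojourn the queue climbs towards $x_*$, and the tail becomes exponential once there is time to close the gap to within $o(\sigma)$.

\subsection{The dependence on $\rho$}

Let $\gamma=(\rho-1)N^{1/3}$. As in \cite{ZK}, let $A=A(\gamma)>0$ solve $A-2/A^2=\gamma$, and put $r_\gamma=\sqrt{1+4/A^3}$. Then
\begin{equation}\label{reg}
\begin{array}{lll}
\gamma\to-\infty:&\ \omega\sim2\sqrt\rho\,\Big(\dfrac{1-\sqrt\rho}{N}\Big)^{3/4},&\ \Lambda\sim\dfrac{32}{e^4}\Big(\dfrac{N}{1-\sqrt\rho}\Big)^{1/4};\\[12pt]
\gamma=O(1):&\ \omega\sim r_\gamma/N,&\ \Lambda\sim r_\gamma A^2G(r_\gamma)^2N^{1/3};\\[6pt]
\gamma\to+\infty:&\ \omega\sim\rho/N,&\ \Lambda\sim\dfrac{\rho^3}{N(\rho-1)^4}.
\end{array}
\end{equation}
The last line shows that $\Lambda$ remains large well outside the transition range of the eigenvalues.

\begin{corollary}\label{C2}
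Suppose that $\rho\in I$ and $(\rho-1)N^{1/4}\to\kappa\in[-\infty,\infty]$.
\begin{itemize}
\item[(a)] If $\kappa=\infty$, then $\Pr[J=0]\to1$ and $p(t)\sim w_0e^{-\nu_0t}$ uniformly in $t\ge0$.
\item[(b)] If $0<\kappa<\infty$, then $J$ converges in law to a Poisson variable with mean $\kappa^{-4}$, and uniformly in $t\ge0$
\[
p(t)\sim\nu_0e^{-\nu_0t}\exp\big[-\kappa^{-4}(1-e^{-t/N})\big].
\]
\item[(c)] If $\kappa\le0$, then $\Pr[J=0]\to0$ and $\Lambda\to\infty$, and for every real $s$
\[
P_0\Big(\frac{\log\Lambda+s}{\omega}\Big)\to\exp(-e^{-s}).
\]
\end{itemize}
\end{corollary}

For $\rho=1$ we have $\omega=\sqrt3\,N^{-1}(1+O(N^{-1/3}))$, and $\Lambda N^{-1/3}$ tends to a constant close to $0.24$. The onset is then at time $N\log N/(3\sqrt3)+O(N)$.

Heuristically, the exponent $1/4$ arises as follows. For $\rho$ slightly above $1$ the queue length is about $(\rho-1)N$, with fluctuations of size $\sqrt N$ that last for a time of order $N$. One such fluctuation changes the service received by the tagged customer by about $N^{-1/2}(\rho-1)^{-2}$. This is comparable to a whole service requirement when $\rho-1\asymp N^{-1/4}$.

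\subsection{The density before the onset}

For $1<x\le y\le x_*$ let $\vartheta_y(x)=\operatorname{arccosh}\big[(1+b(x)-W(y))/(2a(x))\big]$. Define
\begin{equation}\label{SN}
S_N(t)=\min_{1\le k\le y\le x_*}\Big\{tW(y)-\log\pi_k+2\int_k^y\vartheta_y(x)\,dx\Big\},
\end{equation}
where $k$ is an integer and $y$ is real.

\begin{theorem}\label{T3}
Uniformly in $t\ge0$ and $\rho\in I$, $\ \log p(t)=-S_N(t)+O(\log N+\omega t)$.
\end{theorem}

For $t\le\omega^{-1}\log N$ this gives $p(t)$ up to a factor $N^{O(1)}$. For larger $t$, Theorem \ref{T1} gives $p(t)\sim w_0e^{-\nu_0t}$, because $\Lambda=O(N^{1/3})$. We do not evaluate $w_0$ itself more precisely than this in case (c).

When $\gamma=O(1)$ and $t=NT\asymp N$ we can also find the prefactor. Let $\xi$ be the unique positive solution on $[0,T]$ of
\begin{equation}\label{bvp}
\xi''=\xi-\gamma-\frac2{\xi^2},\qquad \xi'(0)=\xi(0)-\gamma,\qquad \xi'(T)=\gamma-\xi(T).
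\end{equation}
It is given by an elliptic integral (see section 4.6). Put $Q=(\xi'+\xi-\gamma)/2$ and $Q_0=Q(0)$. Let $\chi$ solve $\chi''=(1+4\xi^{-3})\chi$ with $\chi(0)=\chi'(0)=1$, and set
\[
S=\frac{Q_0^2}2+\int_0^T\Big(Q^2+\frac1\xi\Big)d\tau,
\]
\[
S_1=\gamma^2Q_0+\frac{\gamma Q_0^2}2+\frac{Q_0^3}6+\int_0^T\Big(\frac{(\xi-\gamma)Q^2}2+\gamma\xi Q-\frac Q\xi-\frac12\Big)d\tau .
\]

\begin{theorem}\label{T4}
Let $\rho=1+\gamma N^{-1/3}$ and $Z_N=\Pr[\mathcal Y\le N-1]$. Uniformly for $(\gamma,T)$ in compact subsets of $\mathbb R\times(0,\infty)$,
\[
p(NT)\sim\frac{N^{-2/3}}{Z_N\,\xi(T)}\sqrt{\frac{2}{\chi(T)+\chi'(T)}}\ \exp\big(-N^{1/3}S-S_1\big).
\]
\end{theorem}

\section{Derivations}

Below, $N$ is large and $c,C$ are positive constants that depend only on $I$. In statements about a fixed $j$ they may also depend on $j$. To prove a uniform limit it is enough to consider an arbitrary sequence of parameters, and we pass to subsequences freely.

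\subsection{The bottom of the spectrum}

Since $a^2=\lambda(M+1-x-M/x)$, we have
\begin{equation}\label{Wd}
W'=\lambda\Big(\frac{1-M/x^2}{a}-1\Big),\qquad W''=\frac{2\lambda M}{ax^3}+\frac{\lambda^2(1-M/x^2)^2}{2a^3}.
\end{equation}
Hence $a_*=1-M/x_*^2$, $x_*>\sqrt M$ and $2a_*W''(x_*)=\omega^2$. If $x_*\le M/2$, the definition of $a$ gives $a_*\ge c$. Otherwise $a_*=1-M/x_*^2$ gives the same. Using also $\omega\ge cx_*^{-3/2}$ we obtain
\begin{equation}\label{sizes}
c\le a_*<1,\qquad M-x_*\ge cN,\qquad \frac{\sigma}{x_*}+\frac1\sigma\le CN^{-1/8}.
\end{equation}
Put $E_*=W(x_*)$, $\bar x=N-1/\lambda$ and $\eta=M/(\lambda x_*^3)=(r^2-1)/4$. The relations $1-a_*=\lambda\eta x_*$ and $\lambda(M-x_*)=a_*^2x_*/(x_*-1)$ give
\begin{equation}\label{ids}
x_*(E_*+\lambda)=\lambda M\eta+\frac{a_*^2x_*}{x_*-1},\qquad x_*-\bar x=(1+a_*)\eta x_*+O\Big(\frac N{x_*}\Big).
\end{equation}

Let $z_k=(x_*-k)/\sigma$. We identify a vector $\psi$ with the step function equal to $\sqrt\sigma\,\psi(k)$ on $[z_k,z_k+1/\sigma)$. This is an isometry into $L^2(\mathbb R)$. The functions $h_j(z)=(2\pi)^{-1/4}(j!)^{-1/2}\mathrm{He}_j(z)e^{-z^2/4}$ are the orthonormal eigenfunctions of $-\partial_z^2+z^2/4$, with eigenvalues $j+\frac12$.

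\begin{lemma}\label{L5}
For fixed $j$, $\ \nu_j=E_*+\lambda/2+(j+\frac12)\omega+O(\omega N^{-1/8})$. Up to sign, $\psi_j\to h_j$ in $L^2$ and locally uniformly.
\end{lemma}

\begin{proof}
With $\overline W_k=\frac12(W(k)+W(k+1)+\lambda)$ we can write
\begin{equation}\label{div}
(H\psi)(k)=a(k+1)[\psi(k)-\psi(k+1)]+a(k)[\psi(k)-\psi(k-1)]+\overline W_k\psi(k).
\end{equation}
Let $\widehat H=(H-E_*-\lambda/2)/\omega$. For $|x-x_*|\le cx_*$, (\ref{Wd}) and (\ref{sizes}) give $|a'|\le C/N$ and $|W'''|\le C\omega^2/x_*$. Let $f$ be a fixed Schwartz function. By Taylor's formula, $\widehat H$ maps the vector $\sigma^{-1/2}f(z_k)$ to $\sigma^{-1/2}(-f''+z^2f/4)(z_k)$, with an error of norm $O(N^{-1/8})$. Here the sites with $|k-x_*|>cx_*$ are negligible, since $|z_k|\ge cN^{1/8}$ there. Taking $f=h_j$ shows that $\widehat H$ has an eigenvalue within $O(N^{-1/8})$ of $j+\frac12$.

Conversely, consider unit eigenvectors $\psi$ of $\widehat H$ with bounded eigenvalues. By convexity, $W(x)-E_*\ge c\,\omega|x-x_*|/\sigma$ whenever $|x-x_*|\ge\sigma$. So (\ref{div}) yields
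\[
\sum_k|z_k|\psi(k)^2\le C,\qquad \sum_{k<N}a(k+1)(\psi(k+1)-\psi(k))^2\le C\omega .
\]
The first bound gives tightness and the second gives asymptotic equicontinuity on compact sets. A subsequence therefore converges in $L^2$ and locally uniformly. Testing against $f$ shows that the limit is some $\pm h_j$, and that the eigenvalue tends to $j+\frac12$. Orthogonal eigenvectors have orthogonal limits, so each $j$ arises only once. Since $\widehat H\ge0$, this identifies the labels.
\end{proof}

\subsection{The eigenvectors to the left of $x_*$}

Let $E=W(y)$ with $1\le y\le x_*$. Let $\varphi_E$ solve the first $N-1$ rows of $H\varphi=E\varphi$ with $\varphi_E(1)=1$. For $1\le x\le y$ put
\[
q(x)=1+b(x)-E,\qquad v_E=\sqrt{q^2-4a^2},\qquad \beta_\pm=\tfrac12(q\pm v_E).
\]
Here $2a\le q\le C$. If $y>1$, the function $v_E^2=(W-E)(q+2a)$ vanishes at $y$ with nonpositive slope, and its second derivative is at least $2\lambda^2$. Thus $v_E$ and $\beta_+$ are decreasing, and $v_E(x)\ge\lambda(y-x)$. Since $q(x)=2a(y)+\lambda(y-x)$, it follows that
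\begin{equation}\label{beta}
\beta_-(x)\le a(y),\qquad \beta_+(x)\ge a(y)+\lambda(y-x).
\end{equation}
Write $v=v_{E_*}$, so that $v_E\le v$. The cubic $xv(x)^2$ has leading coefficient $\lambda^2$, constant term $4\lambda M$ and a double zero at $x_*$. Hence
\begin{equation}\label{v}
v(x)=(x_*-x)\Omega(x),\qquad \Omega(x)=\sqrt{\lambda^2+\frac{4\lambda M}{x_*^2x}},\qquad \omega\le\Omega(x)\le\omega\sqrt{\frac{x_*}x}.
\end{equation}

Define $B_k=a(k+1)\varphi_E(k+1)/\varphi_E(k)$. The eigenvalue equation becomes the Riccati recursion
\begin{equation}\label{ric}
B_k+D_k=q(k),\qquad D_k=a(k)^2/B_{k-1},\qquad D_1=0.
\end{equation}
Put $\delta_k=B_k-D_k$, $\zeta_k=-\partial_E\log B_k$ and $\ell(x)=1/x+1/(x_*-x)$.

\begin{lemma}\label{L6}
For integers $1\le k\le y-1$,
\[
B_k\ge\beta_+(k),\qquad \prod_{i=1}^k\frac{B_i}{\beta_+(i)}\le CN,\qquad \delta_k\le v(k)+C\ell(k),
\]
and
\[
\frac1{v(k)+C\ell(k)}\le\zeta_k\le\frac1{v_E(k)}.
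\]
\end{lemma}

\begin{proof}
We have $B_1=\beta_+(1)$. If $B_{k-1}\ge\beta_+(k-1)\ge\beta_+(k)$, then $D_k\le\beta_-(k)$, and so $B_k\ge\beta_+(k)$. In particular $\delta_k\ge v_E(k)$. For $k\ge2$, (\ref{ric}) gives
\begin{equation}\label{key}
\tfrac14\big(\delta_k^2-v_E(k)^2\big)=(B_k-\beta_+(k))(B_k-\beta_-(k))=D_k(B_{k-1}-B_k).
\end{equation}
Since $D_k\le\beta_+(k)$ and $\beta_-(k)\le a(y)$, this implies
\[
\frac{B_k}{\beta_+(k)}\le\frac{B_{k-1}-a(y)}{B_k-a(y)} .
\]
The product telescopes, and by (\ref{beta}) it is at most $B_1/\lambda\le CN$.

Next let $Y_K=v+K\ell$. From $|v'|\le\ell v$ and $|\ell'|\le\ell^2$ we get $Y_K(k-1)\le(1+C\ell(k))Y_K(k)$, with $C$ independent of $K$. Also $\lambda\le\ell v$. For large $K$ we have $\delta_1\le Y_K(1)$. Suppose that $\delta_k\le Y_K(k)$ fails for the first time at $k$. Then (\ref{key}) and $2(B_{k-1}-B_k)=\lambda+\delta_{k-1}-\delta_k$ give
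\[
Y_K(k)^2<v(k)^2+C\ell(k)Y_K(k).
\]
But $Y_K^2-v^2\ge K\ell Y_K$, which is a contradiction if $K\ge C$.

Finally, differentiating (\ref{ric}) gives $\zeta_1=1/\delta_1$ and $B_k\zeta_k=1+D_k\zeta_{k-1}$. If $\zeta_{k-1}\le1/v_E(k-1)$, then $B_k\zeta_k\le1+D_k/v_E(k)\le B_k/v_E(k)$. If $\zeta_{k-1}\ge1/Y_{K'}(k-1)$, then
\[
B_k\zeta_kY_{K'}(k)\ge Y_{K'}(k)+D_k-C\ell(k)\ge B_k ,
\]
provided that $K'\ge K+C$. Both bounds on $\zeta_k$ follow by induction.
\end{proof}

For $0<x<x_*$ define
\begin{equation}\label{F}
F(x)=(x_*-x)\exp\bigg[-\int_x^{x_*}\Big(1-\frac\omega{\Omega(u)}\Big)\frac{du}{x_*-u}\bigg],
\end{equation}
so that $F'/F=-\omega/v$. By (\ref{v}) the integrand lies in $[0,1/x_*]$. Hence $F(x)/(x_*-x)$ lies in $[1/e,1]$, and its logarithm is Lipschitz with constant $1/x_*$. Taking $\Omega$ as the variable of integration gives
\[
F=\frac{4\omega^2x_*}{\omega^2-\lambda^2}\,\frac{\Omega-\omega}{\Omega+\omega}\bigg(\frac{(\Omega+\lambda)(\omega-\lambda)}{(\Omega-\lambda)(\omega+\lambda)}\bigg)^{r}.
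\]
Put $x_0=x_*/(1+\eta)$ and $\Delta=x_*-x_0$. Then $\Omega(x_0)=\lambda(1+r^2)/2$, so $F(x_0)=x_*G(r)$ and
\begin{equation}\label{LF}
\sqrt\Lambda=F(x_0)/\sigma\asymp\Delta/\sigma .
\end{equation}

We now set $f_j=\psi_j/\psi_0$, $s_j=(\nu_j-\nu_0)/\omega$ and $\Pi_n=\sum_{k\le n}\psi_0(k)^2$.

\begin{lemma}\label{L7}
There is a constant $C_0\ge1$ with the following property. Let $s\ge1$, and let $n\ge1$ satisfy $z_n\ge C_0\sqrt s$. If $s_j\le s$ and $k\le n$, then $f_j(k)\ge f_j(n)>0$ and
\begin{equation}\label{ratio}
\log\frac{f_j(k)}{f_j(n)}=s_j\Big[\log\frac{F(k)}{F(n)}+O\Big(\frac s{z_n^2}+N^{-1/8}\Big)\Big].
\end{equation}
Moreover $\Pi_n\ge\exp(-Cz_n^2)$. The constants do not depend on $s$ or $j$.
\end{lemma}

\begin{proof}
Let $E_*\le E\le\nu_j$. By Lemma \ref{L5}, $E-E_*\le3s\omega$, so $v^2-v_E^2\le Cs\omega$. By (\ref{v}), $v(i)^2\ge a_*\omega z_i^2$. If $C_0$ is large, then for $i\le n$
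\[
v_E(i)^2\ge v(i)^2(1-Cs/z_i^2)\ge v(i)^2/2 .
\]
This holds for the whole range of $E$, so $W(n)>\nu_j$ and Lemma \ref{L6} applies to all $i<n$. Consequently $f_j>0$ on $[1,n]$ and
\[
\log\frac{f_j(k)}{f_j(n)}=\int_{\nu_0}^{\nu_j}\sum_{i=k}^{n-1}\zeta_i\,dE\ge0,\qquad
-\frac{C\ell(i)}{z_i^2}\le\omega\zeta_i-\frac\omega{v(i)}\le\frac{Cs}{\sigma z_i^3}.
\]
The upper errors sum to $O(s/z_n^2)$. So do the lower errors with $i\ge x_*/2$, where $\ell(i)\le2/(\sigma z_i)$. The remaining ones sum to $O(\sigma^2x_*^{-2}\log N)$. Since $\omega/v$ is increasing and at most $1/\sigma$ on $[1,n]$, its sum is $\log(F(k)/F(n))+O(1/\sigma)$. This proves (\ref{ratio}).

Now take $E=\nu_0$ and $n_0=\lfloor x_*-C_0\sigma\rfloor$. For $i<n_0$, Lemma \ref{L6} gives $B_i=(q(i)+\delta_i)/2\le a(i)+v(i)+C\ell(i)$. Also $a(i+1)\ge c$ and $a(i)^2-a(i+1)^2\le\lambda$. Hence
\[
\log\frac{\psi_0(i+1)}{\psi_0(i)}\le C(v(i)+\ell(i)).
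\]
By (\ref{v}), the sum of the right side over $k\le i<n_0$ is at most $Cz_k^2$. For $k<x_*/2$ we have used here that $\log N\le z_k^2$. Lemma \ref{L5} gives $\psi_0(n_0)^2\ge c/\sigma$, so $\psi_0(k)^2\ge\sigma^{-1}\exp(-Cz_k^2)$ for all $k\le n_0$. If $n\ge x_*/2$, we sum this over $n-\sigma\le k\le n$. Otherwise we take $k=n$ and absorb $\sigma^{-1}$ into the exponential.
\end{proof}

For fixed $j$, both $\psi_j$ and $h_j$ are thus positive at large fixed $z$. The sign in Lemma \ref{L5} is therefore $+$.

\subsection{Proof of Theorem \ref{T1}}

Let $\alpha_j=\langle g,\psi_j\rangle/\langle g,\psi_0\rangle$, with $\alpha_j=0$ for $j\ge N$. We shall prove that if $\theta\to\theta_0<\infty$, then
\begin{equation}\label{claim}
\big(\alpha_je^{-s_j\omega t/2}\big)_{j\ge0}\longrightarrow\big(\theta_0^{j/2}/\sqrt{j!}\,\big)_{j\ge0}\quad\text{in }\ell^2 .
\end{equation}
This implies the theorem. Indeed, $P_j(t)$ is proportional to $\alpha_j^2e^{-s_j\omega t}$, so it tends to $e^{-\theta_0}\theta_0^j/j!$. The generating function of the Hermite polynomials gives
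\begin{equation}\label{coh}
e^{-\theta_0/2}\sum_{j\ge0}\frac{\theta_0^{j/2}}{\sqrt{j!}}\,h_j(z)=h_0(z-2\sqrt{\theta_0}).
\end{equation}
By Lemma \ref{L5} and (\ref{claim}), $e^{-tH/2}g/\sqrt{p(t)}$ converges to this function in $L^2$, and (\ref{mid}) yields the normal limit.

There remains the case $\theta\to\infty$. By (\ref{Pj}), $P_0(t)+\dots+P_j(t)$ is nondecreasing in $t$. Compare it with its value at the later time at which $\theta=\theta_0$, and let $\theta_0\to\infty$. This gives $P_j(t)\to0$, as required.

\medskip\noindent\emph{Proof of (\ref{claim}) when $\Lambda\to\Lambda_0<\infty$.}
By (\ref{LF}), $\Delta=O(\sigma)=o(x_*)$. Hence $\eta\to0$, $x_*\gg N^{2/3}$, $a_*\to1$ and $\sigma^2\sim1/\lambda$. Also $F(x_0)\sim\Delta\sim\eta x_*$, so (\ref{ids}) gives $(x_*-\bar x)/\sigma\to2\sqrt{\Lambda_0}$.

The variable $N-\mathcal Y$ has mean $\bar x$ and variance $1/\lambda$. Outside $|k-\bar x|\le N^{3/5}$ its mass is smaller than any power of $1/N$, and inside this range $k\sim x_*$. The local limit theorem for the Poisson law therefore gives
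\begin{equation}\label{gnorm}
\|g\|^2\sim1/x_*,\qquad g/\|g\|\to h_0(z-2\sqrt{\Lambda_0})\ \text{ in }L^2 .
\end{equation}
By Lemma \ref{L5} and (\ref{coh}), each coefficient of the unit vector $g/\|g\|$ converges, and the limits form a unit vector. Hence $(\alpha_j)\to(\Lambda_0^{j/2}/\sqrt{j!})$ in $\ell^2$. Since $s_j\to j$ and $e^{-s_j\omega t/2}\le1$, (\ref{claim}) follows.

\medskip\noindent\emph{Proof of (\ref{claim}) when $\Lambda\to\infty$.}
Let $\phi(k)=\psi_0(k)/\sqrt{k\pi_k}$, so that $\mathbf A\phi=-\nu_0\phi$. Let $\mathcal K$ be a random variable with law $\mu_k\propto g(k)\psi_0(k)=\pi_k\phi(k)$. Then $\alpha_j=\E f_j(\mathcal K)$.

\smallskip\emph{Step 1: consequences of monotonicity.}
The flux $k\pi_kb(k)(\phi(k+1)-\phi(k))$ vanishes at $k=0$ and $k=N$. Its increments $\pi_k\phi(k)(1-\nu_0k)$ change sign once, from positive to negative. So the flux is nonnegative and $\phi$ is nondecreasing.

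It follows that $\mu_k/\psi_0(k)^2\propto1/(k\phi(k))$ is decreasing, and hence is at most $1/\Pi_n$ for $k\ge n$. By Parseval's identity, for every $n$,
\begin{equation}\label{right}
\sum_j\big(\E[f_j(\mathcal K);\mathcal K>n]\big)^2=\sum_{k>n}\frac{\mu_k^2}{\psi_0(k)^2}\le\frac1{\Pi_n}.
\end{equation}
It also follows that $\mathcal K$ stochastically dominates $\pi$, and hence $N-\mathcal Y$. We deduce that
\begin{equation}\label{mom}
\big(\E(x_*-\mathcal K)_+^s\big)^{1/s}\le C\sigma(\sqrt\Lambda+\sqrt s),\qquad s\ge1.
\end{equation}
For $\eta\ge1$ this is trivial, since $x_*\le2\Delta$. For $\eta<1$ we have $\sigma^2\asymp N$, and $|x_*-\bar x|\le C\eta x_*\le C\Delta$ by (\ref{ids}). If $s\le N$, we use $\|\mathcal Y-\E\mathcal Y\|_s\le C\sqrt{sN}$, which follows from Bernstein's inequality. If $s>N$, the bound is again trivial.

\smallskip\emph{Step 2: $(\mathcal K-x_0)/\Delta\to0$ in probability.}
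The vector $(k\mu_k)$ is a left eigenvector of $\mathbf A$, so $\E[\mathcal K\,(\mathbf Af)(\mathcal K)]=-\nu_0\E[\mathcal Kf(\mathcal K)]$ for every $f$. For $f=1$ we have $\mathbf Af=-1/k$, and for $f(k)=k$ we have $\mathbf Af=b(k)-2+1/k$. These give the exact identities
\begin{equation}\label{meanvar}
\E\mathcal K=\frac1{\nu_0},\qquad(\nu_0-\lambda)\operatorname{Var}\mathcal K=\frac\lambda{\nu_0}\Big(\frac1{\nu_0}-\bar x\Big)-1 .
\end{equation}
If $\eta\to\infty$, then $x_*\nu_0\ge x_*E_*\to\infty$ by (\ref{ids}). Thus $\E\mathcal K$ and $x_0$ are both $o(x_*)$, while $\Delta\sim x_*$, and Markov's inequality applies.

Suppose instead that $\eta=O(1)$. Then $\omega\asymp1/N$ and $\Delta\asymp\eta x_*\asymp N^2/x_*^2$. The assumption $\Lambda\to\infty$ means that $\Delta\gg\sqrt N$, or $x_*\ll N^{3/4}$. It follows that $\omega x_*$, $1/x_*$ and $1-a_*$ are all $o(\eta)$, and that $\lambda M\to1$. Lemma \ref{L5} and (\ref{ids}) now give $x_*\nu_0=1+\eta+o(\eta)$, so $\E\mathcal K=x_0+o(\Delta)$. Furthermore $\nu_0-\lambda\asymp1/x_*$ and $1/\nu_0-\bar x=O(\eta x_*)$. By (\ref{meanvar}),
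\[
\operatorname{Var}\mathcal K\le C\lambda\eta x_*^3=CM=o(\Delta^2),
\]
and Chebyshev's inequality applies.

\smallskip\emph{Step 3: fixed $j\ge1$.}
Take a large constant $L$ and put $n=\lfloor x_*-L\sigma\rfloor$. Then $F(n)\sim L\sigma$, and $f_j(n)\to\mathrm{He}_j(L)/\sqrt{j!}$ by Lemma \ref{L5}. In (\ref{ratio}) we have $s_j=j+O(N^{-1/8})$ and $\log(F(k)/F(n))=O(\log N)$. Hence, uniformly in $k\le n$,
\[
f_j(k)=\frac1{\sqrt{j!}}\Big(\frac{F(k)}\sigma\Big)^j\big(1+O(L^{-2})+o(1)\big).
\]
By Step 2 and the Lipschitz property of (\ref{F}), $\mathbf 1_{\{\mathcal K\le n\}}F(\mathcal K)/F(x_0)\to1$ in probability. By (\ref{mom}), each moment of this variable is bounded. By (\ref{right}) and Lemma \ref{L7}, the contribution of $\mathcal K>n$ to $\alpha_j$ is bounded for fixed $L$, and so is $o(\Lambda^{j/2})$. Letting $N\to\infty$ and then $L\to\infty$ gives
\[
\alpha_j\sim\Lambda^{j/2}/\sqrt{j!} .
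\]
Since $e^{-s_j\omega t}=(\theta/\Lambda)^{s_j}$ and $\log\Lambda=O(\log N)$, each coordinate in (\ref{claim}) converges.

\smallskip\emph{Step 4: the high modes.}
Let $s\ge2$ be an integer and put $n=\max(1,\lfloor x_*-C_0\sigma\sqrt s\rfloor)$. Then $C_0\le z_n\le C\sqrt s$, so $\Pi_n\ge e^{-Cs}$. For $s_j\le s$ and $k\le n$, Lemma \ref{L7} gives
\[
1\le\frac{f_j(k)}{f_j(n)}\le\Big(1+\frac{C(x_*-k)}{\sigma\sqrt s}\Big)^{s_j};
\]
when $n=1$ this is trivial. By the left inequality, $\langle\psi_j,\psi_0\mathbf 1_{[1,n]}\rangle\ge f_j(n)\Pi_n>0$. Bessel's inequality then gives $\sum_{s_j\le s}f_j(n)^2\le1/\Pi_n$. By the right inequality and (\ref{mom}),
\[
0\le\E[f_j(\mathcal K);\mathcal K\le n]\le f_j(n)\big(C+C\sqrt{\Lambda/s}\,\big)^{s_j}.
\]
Combining these bounds with (\ref{right}), we find that if $\theta/\Lambda+\theta/s\le1$, then
\[
\sum_{s-1<s_j\le s}\alpha_j^2e^{-s_j\omega t}\le C^s\Big(\frac\theta\Lambda+\frac\theta s\Big)^{s-1}.
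\]
Now $\theta$ is bounded and $\Lambda\to\infty$. So for large $N$ the right side is at most $2^{-s}$ for all $s$ beyond a threshold independent of $N$. By Lemma \ref{L5}, only boundedly many $s_j$ lie below any fixed level. With Step 3 this proves (\ref{claim}). \qed

\subsection{Proof of (\ref{reg}) and Corollary \ref{C2}}

In the second relation of (\ref{ids}) we have $\bar x=N(\rho-1)/\rho$ and $\eta x_*\sim N^2/(\rho x_*^2)$. There are three possibilities along a subsequence.
\begin{itemize}
\item If $x_*N^{-2/3}\to0$, then $a_*\sim\sqrt\rho$ and $N(1-\rho)\sim(1+\sqrt\rho)N^2/x_*^2$. Thus $\gamma\to-\infty$, $x_*^2\sim N/(1-\sqrt\rho)$ and $r\to\infty$.
\item If $x_*\asymp N^{2/3}$, then $\gamma=O(1)$ and $x_*N^{-2/3}=A+O(N^{-1/3})$, so $r=r_\gamma+O(N^{-1/3})$.
\item If $x_*N^{-2/3}\to\infty$, then $x_*\sim\bar x$, $\gamma\to+\infty$ and $r\to1$.
\end{itemize}
Since $G(r)\to4e^{-2}$ as $r\to\infty$ and $G(r)\sim\eta$ as $r\to1$, substitution in (\ref{par}) and (\ref{Lam}) gives (\ref{reg}). In particular $\Lambda$ tends to $0$, $\kappa^{-4}$ and $\infty$ in cases (a), (b) and (c).

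In cases (a) and (b), Lemma \ref{L5}, (\ref{ids}) and (\ref{gnorm}) give $\nu_0\sim1/x_*\sim p(0)$. In case (b) also $\nu_j\sim\nu_0$ for fixed $j$, because $\omega x_*\to0$. The assertions follow from Theorem \ref{T1}, since $\Pr[J=j]=P_j(0)p(0)/\nu_j$ and $p(t)=w_0e^{-\nu_0t}/P_0(t)$.

In case (c) the limit of $P_0$ is immediate from Theorem \ref{T1}. Since $p$ is decreasing, $tp(t)\le1$, and taking $t=1/\nu_0$ gives $w_0/\nu_0\le eP_0(1/\nu_0)$. By (\ref{ids}), $E_*+\lambda\ge c\lambda$, so Lemma \ref{L5} gives $\nu_0\ge c\,\omega$. Hence $\Lambda e^{-\omega/\nu_0}\to\infty$ and $P_0(1/\nu_0)\to0$. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $E=W(y)$ and $n=\lfloor y\rfloor$. On $(1,y]$ we have $\beta_+/a=e^{\vartheta_y}$. The function $\vartheta_y$ is nonincreasing, because by concavity of $a$ its sublevel sets are intervals containing $y$. By (\ref{sizes}), $0\le\vartheta_y(x)\le C-\frac12\log(1-1/x)$, so its sums over integers $i\ge2$ differ from the corresponding integrals by $O(1)$. For $k<n$,
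\[
\frac{\varphi_E(n)}{\varphi_E(k)}=\frac{\beta_+(k)}{\beta_+(n)}\prod_{i=k}^{n-1}\frac{B_i}{\beta_+(i)}\prod_{i=k+1}^ne^{\vartheta_y(i)} .
\]
The first factor lies in $[1,C]$, so Lemma \ref{L6} gives
\begin{equation}\label{wkb}
\log\frac{\varphi_E(n)}{\varphi_E(k)}=\int_k^y\vartheta_y(x)\,dx+O(\log N),\qquad1\le k\le n .
\end{equation}

\emph{Upper bound.} We have $p(t)\le N^3\max_{j,k}g(k)^2\psi_j(k)^2e^{-\nu_jt}$. We bound each term by $N^Ce^{-S_N(t)}$, by choosing a pair in (\ref{SN}).
\begin{itemize}
\item If $k\le x_*$ and $W(k)>\nu_j$, take $(k,y)$ with $W(y)=\nu_j$, and use (\ref{wkb}) with $|\psi_j(n)|\le1$.
\item If $k\le x_*$ and $W(k)\le\nu_j$, take $(k,k)$.
\item If $k>x_*$, take $(\lfloor x_*\rfloor,x_*)$. Here $\nu_j\ge E_*$, and $g(i)/g(i-1)=a(i)<1$ for $i>x_*$.
\end{itemize}

\emph{Lower bound.} Let $(k,y)$ attain the minimum in (\ref{SN}). Suppose first that $E<\nu_0$. Then $x_*-n=O(\sigma)$, so $\psi_0(n)^2\ge c/\sigma$. Induction in (\ref{ric}) shows that $B_i$ is smaller at energy $\nu_0$ than at energy $E$. Hence $\psi_0(k)/\psi_0(n)\ge\varphi_E(k)/\varphi_E(n)$. The bound follows from $p(t)\ge g(k)^2\psi_0(k)^2e^{-\nu_0t}$, (\ref{wkb}) and $\nu_0\le E+2\omega$.

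Now suppose that $E\ge\nu_0$. Then $n+2\le x_*$ by Lemma \ref{L5}. Put $E'=E+\lambda/2$. Define $\psi$ by $\psi(1)=1$, solving row $i$ of the eigenvalue equation with energy $E$ for $i<n$ and with energy $E'$ for $n\le i<N$. Replace its first nonpositive entry, and all later ones, by zero. Then $\psi=\varphi_E$ on $[1,n]$, and $H\psi\le E'\psi$ entrywise. If no entry was replaced, the inequality in row $N$ follows by pairing with $\psi_0$, since $E\ge\nu_0$.

Restrict $H$ to the support of $\psi$, and add a nonnegative diagonal matrix to obtain $H'$ with $H'\psi=E'\psi$. On this support $e^{-tH}\ge e^{-tH'}$ entrywise, so
\[
p(t)\ge e^{-E't}\frac{\langle g,\psi\rangle^2}{\|\psi\|^2}\ge e^{-E't}\frac{g(k)^2\psi(k)^2}{N\psi(m)^2},
\]
where $m$ is a maximum point of $\psi$. By (\ref{wkb}) it remains to show that $\psi(m)\le N^C\psi(n)$.

For $m\le n$ this follows from (\ref{wkb}). Let $m>n$. By (\ref{div}), $\overline W_m\le E'$. Also $\overline W_{n+1}\le E'$, so convexity gives $\overline W_i\le E'$ for $n<i\le m$. By (\ref{div}) again, $a(i+1)(\psi(i+1)-\psi(i))$ is nonincreasing for $n\le i<m$, and at $i=n$ it is at most $C\psi(n)$. Since $a(i)\ge cN^{-1/2}$ for $2\le i\le N$, we get $\psi(m)\le CN^{3/2}\psi(n)$. \qed

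\subsection{Proof of Theorem \ref{T4}}

\emph{The path $\xi$.} The difference $d$ of two positive solutions of (\ref{bvp}) satisfies $dd''\ge d^2$, $d'(0)=d(0)$ and $d'(T)=-d(T)$. Integration by parts gives $d=0$.

For existence, let $U(X)=(X-\gamma)^2/4+1/X$. This function is convex with minimum at $A$, and the equation reads $\xi''=2U'(\xi)$. For $\max(\gamma,0)<\xi_1<A$ put $\xi_0=1/U(\xi_1)$, which lies between $\max(\gamma,0)$ and $\xi_1$. The solution that rises from $\xi_0$ to a maximum $\xi_1$ and returns to $\xi_0$ has $(\xi')^2=4(U(\xi)-U(\xi_1))$. It therefore satisfies the boundary conditions, and its duration is
\[
T=\int_{\xi_0}^{\xi_1}\frac{dX}{\sqrt{U(X)-U(\xi_1)}} .
\]
This is continuous in $(\gamma,\xi_1)$ and tends to infinity as $\xi_1\uparrow A$. By convexity it is at most $2\sqrt{(\xi_1-\xi_0)/|U'(\xi_1)|}$, which tends to $0$ as $\xi_1\downarrow\max(\gamma,0)$. By uniqueness it is injective in $\xi_1$. So $\xi$ exists for every $T>0$ and depends continuously on $(\gamma,T)$. We note that
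\begin{equation}\label{ham}
\xi'=2Q+\gamma-\xi,\qquad Q'=Q-\xi^{-2},\qquad Q_0=\xi(0)-\gamma,\qquad Q(T)=0 .
\end{equation}

\emph{Change of measure.} Put $\varepsilon=N^{-1/3}$. Let $K_\tau$, $0\le\tau\le T$, be the birth and death chain with birth rate $Nb(k)e^{\varepsilon Q(\tau)}$, death rate $N(1-1/k)e^{-\varepsilon Q(\tau)}$, and initial law proportional to $\pi_ke^{\varepsilon Q_0k}$. Let $X_\tau=\varepsilon^2K_\tau$. Conjugating the backward equation by $e^{\varepsilon Q(\tau)k}$ and applying the Feynman--Kac formula gives the exact identity
\begin{equation}\label{fk}
p(NT)=\Big(\sum_k\pi_ke^{\varepsilon Q_0k}\Big)\,\E\bigg[\frac{\varepsilon^2}{X_T}\exp\int_0^T\Psi_\tau(X_\tau)\,d\tau\bigg],
\end{equation}
where
\[
\Psi_\tau(X)=\frac1\varepsilon\Big(Q'X-\frac{e^{-\varepsilon Q}}X\Big)+N\big[\rho(1-\varepsilon X)(e^{\varepsilon Q}-1)+e^{-\varepsilon Q}-1\big].
\]
The variable $N-K_0$ is Poisson with mean $Ne^{-\varepsilon Q_0}/\rho=N-N^{2/3}\xi(0)+O(N^{1/3})$, conditioned on an event of probability $1-o(1)$. The Poisson generating function therefore gives
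\[
\sum_k\pi_ke^{\varepsilon Q_0k}\sim\frac1{Z_N}\exp\Big[\frac1\varepsilon\Big(\gamma Q_0+\frac{Q_0^2}2\Big)-\gamma^2Q_0-\frac{\gamma Q_0^2}2-\frac{Q_0^3}6\Big].
\]
By Taylor's formula and (\ref{ham}),
\[
\Psi_\tau(\xi)=\frac1\varepsilon\Big[(Q\xi)'-Q^2-\frac1\xi\Big]+\frac{(\gamma-\xi)Q^2}2-\gamma\xi Q+\frac Q\xi+O(\varepsilon).
\]
Together these give
\begin{equation}\label{det}
\Big(\sum_k\pi_ke^{\varepsilon Q_0k}\Big)\exp\int_0^T\Psi_\tau(\xi)\,d\tau\sim\frac1{Z_N}\exp\Big(-\frac S\varepsilon-S_1-\frac T2\Big).
\end{equation}
The only nonlinear term of $\Psi_\tau$ is the one in $1/X$, and $\partial_X\Psi_\tau(\xi)=O(1)$ by (\ref{ham}). Hence for all $X>0$,
\begin{equation}\label{rem}
\Psi_\tau(X)-\Psi_\tau(\xi)=O(|X-\xi|)-\frac{e^{-\varepsilon Q}(X-\xi)^2}{\varepsilon\,\xi^2X}.
\end{equation}
This is bounded above, uniformly in $X$ and in small $\varepsilon$.

\emph{Fluctuations.} Let $R_\tau=(X_\tau-\xi(\tau))/\sqrt\varepsilon$. Then $R_0$ tends in law to a standard normal variable. Until $|R|$ exceeds $N^{1/12}$, (\ref{ham}) gives
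\[
dR=\big[-\rho e^{\varepsilon Q}R+O(N^{-1/6})\big]d\tau+d\mathcal M .
\]
Here $\mathcal M$ is a martingale with jumps of size $N^{-1/2}$ and $d\langle\mathcal M\rangle=(2+o(1))\,d\tau$. By Bernstein's inequality for $R_0$ and $\mathcal M$, and Gronwall's lemma, the level $N^{1/12}$ is exceeded with probability smaller than any power of $1/N$. Since $1/X_T\le N^{2/3}$ and (\ref{rem}) is bounded above, that event is negligible in (\ref{fk}).

Martingales whose jumps vanish uniformly and whose brackets converge to $2\tau$ converge in law to $\sqrt2$ times a Brownian motion \cite[Theorem 7.1.4]{EK}. So $R$ converges in law to the stationary Ornstein--Uhlenbeck process $R^\infty$ with generator $\partial_z^2-z\partial_z$. By (\ref{rem}) and bounded convergence,
\[
\E\bigg[\frac1{X_T}\exp\int_0^T\big(\Psi_\tau(X_\tau)-\Psi_\tau(\xi)\big)d\tau\bigg]\sim\frac1{\xi(T)}\,\E\exp\Big(-\int_0^T\frac{(R^\infty_\tau)^2}{\xi^3}\,d\tau\Big).
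\]
The last expectation is $\int u(T,z)\,dz$, where $u_\tau=u_{zz}+(zu)_z-z^2\xi^{-3}u$ and $u(0,\cdot)$ is the standard normal density. Substitution shows that
\[
u=\frac{e^{\tau/2}}{\sqrt{2\pi\chi}}\exp\Big[-\Big(1+\frac{\chi'}\chi\Big)\frac{z^2}4\Big].
\]
The expectation thus equals $e^{T/2}\sqrt{2/(\chi(T)+\chi'(T))}$. Inserting this and (\ref{det}) in (\ref{fk}) completes the proof. \qed

\section{Numerical studies}

Tables 3 and 4 of \cite{ZK} list $-t^{-1}\log p(t)$ and $-t^{-1}\log(w_0e^{-\nu_0t})$ for $N=20$. Their difference determines $P_0(t)$. For this $N$, formulas (\ref{par}) and (\ref{Lam}) give $\omega\approx0.0727$ and $\Lambda\approx1.81$ when $\rho=0.25$, and $\omega\approx0.0922$ and $\Lambda\approx1.04$ when $\rho=1$.

\begin{center}
\begin{tabular}{|c||c|c||c|c|}\hline
&\multicolumn{2}{c||}{$\rho=0.25$, $N=20$}&\multicolumn{2}{c|}{$\rho=1$, $N=20$}\\\hline
$t$&$P_0(t)$&$\exp(-\Lambda e^{-\omega t})$&$P_0(t)$&$\exp(-\Lambda e^{-\omega t})$\\\hline
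5&0.14&0.28&0.47&0.52\\\hline
10&0.30&0.42&0.67&0.66\\\hline
20&0.60&0.65&0.88&0.85\\\hline
30&0.78&0.81&0.95&0.94\\\hline
\end{tabular}
\end{center}

The agreement is already close for $\rho=1$. It is rougher for $\rho=0.25$, where $x_*$ is only about $5.9$. The logarithmic scale of the original tables hides much of the effect studied here. For $\rho=0.25$ and $t=20$ the two tabulated values differ by about $4\%$, although the dominant eigenvalue accounts for only $60\%$ of the density.

\end{document}
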